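# Fitting Two Corresponding Sets of Points in High Dimension: $\ell_p$ Approximation Thresholds for Rotations ($2<p<\infty$) and for All Isometries ($3\le p<\infty$)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial-time approximation of the problem

$$\min\ \Big(\sum_{i=1}^n |Ra_i+t-b_i|^p\Big)^{1/p}\qquad \text{s.t. } R\in G,\ t\in\mathbb R^d,$$

where the points $a_i,b_i\in\mathbb R^d$ and the dimension $d$ are the input, and $p$ is a fixed rational number. For the rotation group $G=SO(d)$ and $2<p<\infty$, we give a randomized algorithm with ratio $\gamma_p+\epsilon$, where $\gamma_p$ is the $L_p$ norm of a standard Gaussian variable. The ratio $\gamma_p-\epsilon$ is NP-hard. For the orthogonal group $G=O(d)$ and $2<p<\infty$, we give a randomized algorithm with ratio $\kappa_p+\epsilon$. The constant $\kappa_p$ is defined by a variational problem on pairs of points on a line, and satisfies $1<\kappa_p<2^{1/2-1/p}$. For $3\le p<\infty$, the ratio $\kappa_p-\epsilon$ is NP-hard.

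## 1. Introduction

Given corresponding points $a_i,b_i\in\mathbb R^d$ $(i=1,\dots,n)$, we wish to solve

$$\min\ \Big(\sum_{i=1}^n |Ra_i+t-b_i|^p\Big)^{1/p}\qquad \text{s.t. } R\in G,\ t\in\mathbb R^d, \tag{F}$$

where $|\cdot|$ is the Euclidean norm and $G$ is $SO(d)$ or $O(d)$. For $p=\infty$ the objective is the largest distance.

Imai [10] fits two corresponding point sets on a line in $O(n\log n)$ time. There the sum of distances is minimized, and the points may slide separately but must keep their order. If all points move together, his problem becomes the Weber problem. Problem (F) is the form that this rigid case takes in higher dimensions, where the set can also turn. The choice $G=SO(d)$ preserves orientation, the counterpart of order on a line.

For $p=2$, one singular value decomposition solves (F) [13,17]. The planar minimax problem is solved exactly in [11]. In general dimension, the ratio given in [12] grows exponentially with $d$. Amir, Kovalsky and Dym [1] obtain the ratio $\sqrt2$ for $p=1$ and $G=O(d)$. For $2<p<\infty$, we know of no earlier dimension-free ratio for rotations, and of no optimal ratio for either group.

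Let $\gamma_p=(\mathbb E|g|^p)^{1/p}$ for a standard Gaussian $g$. We prove the following for every fixed rational $p$ in the stated range and every fixed $\epsilon>0$.

| Group | Ratio in randomized polynomial time | NP-hard ratio |
|---|---|---|
| $SO(d)$ | $\gamma_p+\epsilon$ for $2<p<\infty$ | $\gamma_p-\epsilon$ for $2<p<\infty$ |
| $O(d)$ | $\kappa_p+\epsilon$ for $2<p<\infty$ | $\kappa_p-\epsilon$ for $3\le p<\infty$ |

Where both columns apply, the algorithms are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant $\kappa_p$ is defined in Section 2, and we have no closed form for it. It tends to $\sqrt2$ as $p\to\infty$, whereas $\gamma_p\sim\sqrt{p/e}$. It is strictly smaller than the gap of the natural semidefinite relaxation, so the second algorithm has to go beyond that relaxation. For minimax fitting by rotations we also obtain the ratio $O(\sqrt{\log n})$.

The algorithm for rotations combines Horn's theorem [9] with random signs, which were used for subspace fitting in [4,18]. Its lower bound follows quickly from [7]. Most of the work concerns $O(d)$. There we branch on the relaxation, and bound the depth by an energy increment in the manner of [5]. The lower bound uses the encoding of smooth label cover in [3,7]. The plan of deriving both a rounding and a reduction from one variational quantity is due to Raghavendra [14], who carried it out for constraint satisfaction.

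As is customary with semidefinite relaxations, we describe the algorithms as if convex programs, singular value decompositions and Gaussian samples were exact. In the bit model they are computed to polynomially many digits [6], which adds an exponentially small term to the cost.

## 2. Preliminaries

Put $q=p/2$. For a random vector $Y$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The optimum of (F) is denoted by $\mathrm{OPT}$.

**Lemma 2.1.** Let $p\ge2$, and let the $\omega_k$ be independent uniform signs or independent standard Gaussians. Then $\|\sum_k\omega_ky_k\|_p\le\gamma_p(\sum_k|y_k|^2)^{1/2}$ for any vectors $y_k$.

Proof: For scalars this is Haagerup's sharp form of Khintchine's inequality [8], or an identity in the Gaussian case. Apply it to each coordinate, and add the squared coordinates by the triangle inequality in $L_q$. □

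Call an instance *symmetric* if its list of pairs is invariant under $(a,b)\mapsto(-a,-b)$. Its cost is an even convex function of $t$, so we may take $t=0$. Two special families of instances will determine the two thresholds.

The first family consists of mirror images. For points $c_i\in\mathbb R^d$, let

$$h_p=\min_{|v|=1}\Big(\sum_i|\langle c_i,v\rangle|^p\Big)^{1/p},$$

which is the error of the best hyperplane through the origin. Let $F=\mathrm{diag}(-1,1,\dots,1)$.

**Lemma 2.2.** For $1\le p\le\infty$ and $G=SO(d)$, the pairs $\pm(c_i,Fc_i)$ have $\mathrm{OPT}=2^{1+1/p}h_p$.

Proof: For $R\in SO(d)$, the matrix $FR$ has determinant $-1$, so $FRv=-v$ for some unit vector $v$. Hence $|Rc-Fc|=|FRc-c|\ge2|\langle c,v\rangle|$ for all $c$. Conversely, for any unit $v$, the rotation $R=F(I-2vv^T)$ gives equality. □

The second family consists of pairs of points $a,b$ on a line, padded with common Gaussian coordinates. From now on $2<p<\infty$ unless stated otherwise. For $a,b\in\mathbb R$, $z\ge0$, $Q\in O(1+k)$ and $\sigma\in[0,1]$, put

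$$f_Q(a,b,z)=\mathbb E\,|Q(a,zg)-(b,zg)|^p,\qquad \nu_\sigma(a,b,z)^2=a^2+b^2-2\sigma ab+2(1-\sigma)z^2,$$

where $g$ is standard Gaussian in $\mathbb R^k$. The first coordinate vector of $\mathbb R^{1+k}$ is denoted by $e_0$. The quantity $\nu_\sigma^2$ is the mean squared error of a rotation with cosine $\sigma$ in a plane containing $e_0$. For a compactly supported probability measure $\mu$ on triples $(a,b,z)$, define

$$\mathrm{Gauss}(\mu)=\inf_{k\ge0}\ \min_{Q\in O(1+k)}\int f_Q\,d\mu,\qquad \mathrm{Ideal}(\mu)=\min_{\sigma\in[0,1]}\int\nu_\sigma^p\,d\mu .$$

We define $\kappa_p$ as the least constant such that $\mathrm{Gauss}(\mu)\le\kappa_p^p\,\mathrm{Ideal}(\mu)$ for all $\mu$.

**Lemma 2.3.** We have

$$1<\left(\frac{1+2^{-1/(q-1)}}{1+(1+\Gamma(q+1))^{-1/(q-1)}}\right)^{1/2-1/p}\le\kappa_p<2^{1/2-1/p}.$$

In particular, $\kappa_p\to\sqrt2$ as $p\to\infty$.

Proof: Fix $\sigma$, and put $\alpha=(1+\sigma)/2$ and $\beta=(1-\sigma)/2$. Then $\nu_\sigma^2=\alpha(a-b)^2+\beta(a+b)^2+4\beta z^2$. Take $k=0$, and choose $Q=1$ or $Q=-1$ with probabilities proportional to $\alpha^q$ and $\beta^q$. This gives

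$$\mathbb E f_Q=\frac{(\alpha(a-b)^2)^q+(\beta(a+b)^2)^q}{\alpha^q+\beta^q}\le\frac{\nu_\sigma^p}{\alpha^q+\beta^q}.$$

The factor $1/(\alpha^q+\beta^q)$ equals $2^{q-1}$ at $\sigma=0$ and strictly decreases with $\sigma$.

For $\sigma=0$, on the compact set $\{\nu_0=1\}$, the value $2^{q-1}$ is attained only where $z=0$. At those points a quarter turn of $\mathbb R^2$ has $f_Q=1$. Using the quarter turn with a small probability therefore makes the factor less than $2^{q-1}$. Since $\nu_0^2\le\nu_\sigma^2/(1-\sigma)$, this mixture also serves for all small $\sigma$. The strict upper bound follows.

For the lower bound, let $\mu$ be uniform on $(\frac12,-\frac12,0)$, $(\frac12,\frac12,0)$ and $(0,0,\frac12)$. Then

$$3\,\mathrm{Ideal}(\mu)=\min_{0\le\beta\le1/2}\ [(1-\beta)^q+2\beta^q].$$

Given $Q$, write $Q_{00}=1-2\tau$. On the first two triples, $f_Q$ equals $(1-\tau)^q$ and $\tau^q$.

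For the third triple, suppose $0<\tau<1$. Let $y$ and $y'$ be the parts of $Q^Te_0$ and $Qe_0$ orthogonal to $e_0$, so that $|y|^2=|y'|^2=4\tau(1-\tau)$. Project $(Q-I)(0,g/2)$ onto the plane spanned by the orthogonal vectors $e_0\pm Qe_0$. The projection has second moment

$$\frac{|y-y'|^2}{16(1-\tau)}+\frac{|y+y'|^2}{16\tau}\ge\min(\tau,1-\tau).$$

By convexity, among centered planar Gaussians with second moment $s$, the isotropic one has the least $p$th moment, namely $\Gamma(q+1)s^q$. So $f_Q\ge\Gamma(q+1)\min(\tau,1-\tau)^q$ on the third triple, and this is trivial for $\tau\in\{0,1\}$. Consequently

$$3\,\mathrm{Gauss}(\mu)\ge\min_{0\le\tau\le1/2}\ [(1-\tau)^q+(1+\Gamma(q+1))\tau^q].$$

For $c\ge1$, the minimum of $(1-\tau)^q+c\tau^q$ on $[0,1/2]$ is $(1+c^{-1/(q-1)})^{1-q}$. This gives the stated bound. □

The algorithm will use the following dual form of the definition.

**Lemma 2.4.** For $0\le\sigma<1$ and $\epsilon>0$, there are an integer $k$ and a finitely supported random $Q\in O(1+k)$ such that $\mathbb Ef_Q\le(\kappa_p+\epsilon)^p\nu_\sigma^p$ on all triples.

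Proof: By homogeneity it suffices to work on the compact set $\{\nu_\sigma=1\}$. Suppose that the convex hull of the functions $f_Q$ misses the open convex set of continuous functions that are everywhere below $(\kappa_p+\epsilon)^p$. The Hahn–Banach theorem gives a nonzero separating measure $\mu$. It is nonnegative because the open set is closed downward, and we normalize it to mass 1. Then $\mathrm{Gauss}(\mu)\ge(\kappa_p+\epsilon)^p$ and $\mathrm{Ideal}(\mu)\le1$, a contradiction.

Hence a finite mixture exists. Padding with identity blocks gives its matrices a common size. □

## 3. Rounding Algorithm

We first describe a relaxation for both groups, and then round it for rotations. Put $w_i=(a_i,-b_i,1)\in\mathbb R^{2d+1}$, and consider

$$\min\ \Phi(X)=\Big(\sum_i(w_i^TXw_i)^{q}\Big)^{1/p}\qquad\text{s.t. } X=\begin{pmatrix}I&A^T&s\\A&I&s'\\s^T&s'^T&\theta\end{pmatrix}\succeq0,\quad A\in\operatorname{conv}G. \tag{R}$$

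A motion $(R,t)$ gives the feasible matrix $X=[R\ I\ t]^T[R\ I\ t]$. Its block $A$ is $R$, and $\Phi(X)$ is the cost of the motion. An optimal $t$ lies in the convex hull of the points $b_i-Ra_i$. We may therefore add the constraint $\theta\le1+\max_i(|a_i|+|b_i|)^2$, which makes the feasible set compact.

The function $\Phi^2$ is convex. A linear function can be optimized over $G$ by one singular value decomposition [13,17], so (R) is solvable in polynomial time by the ellipsoid method [6]. An explicit description of $\operatorname{conv}SO(d)$ is given in [16], but we do not need it.

For $\|A\|\le1$, put

$$N_A(u,v)^2=|u|^2+|v|^2-2\langle Au,v\rangle .$$

A *$c$-rounding* of $A$ is a random $R\in G$, which can be sampled in polynomial time, such that $\|Ru-v\|_p\le c\,N_A(u,v)$ for all $u,v$.

**Lemma 3.1.** Suppose that $X$ is feasible and its block $A$ has a $c$-rounding. Then we can sample a motion with $\mathbb E\,\mathrm{cost}^p\le c^p\Phi(X)^p$.

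Proof: Let $X_0$ be the leading $2d\times2d$ block of $X$. Since $X\succeq0$, there is a vector $y=(y_1,-y_2)$ with $(s,s')=X_0y$ and $\theta\ge y^TX_0y$. Completing the square gives

$$w_i^TXw_i\ge N_A(a_i+y_1,\,b_i+y_2)^2 .$$

Output the motion $x\mapsto R(x+y_1)-y_2$. □

By Markov's inequality, the best of $O(1/\epsilon)$ samples has cost at most $(1+\epsilon)c\,\Phi(X)$ with probability at least $2/3$.

Horn [9, Theorem 8] proved that the diagonals of the matrices in $SO(d)$ form a convex set. Given a point of this set, a rotation with that diagonal can be constructed in $O(d^2)$ operations [15, Theorem 2].

**Lemma 3.2.** Every $A\in\operatorname{conv}SO(d)$ has a $\gamma_p$-rounding in $SO(d)$. One distribution works for all $2\le p<\infty$.

Proof: Write $A=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_d)V^T$ with $U,V\in SO(d)$, allowing $\sigma_d$ to be negative. The diagonal factor lies in $\operatorname{conv}SO(d)$. By Horn's theorem, there is $Q\in SO(d)$ with $Q_{kk}=\sigma_k$ for all $k$.

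Let $Z=\mathrm{diag}(\omega_1,\dots,\omega_d)$ have independent uniform signs, and put

$$R=UZQZV^T\in SO(d).$$

With $x=V^Tu$ and $y=U^Tv$, we have

$$|Ru-v|=|QZx-Zy|=\Big|\sum_k\omega_k(x_kQe_k-y_ke_k)\Big|.$$

Moreover,

$$\sum_k|x_kQe_k-y_ke_k|^2=\sum_k(x_k^2+y_k^2-2\sigma_kx_ky_k)=N_A(u,v)^2 .$$

Now apply Lemma 2.1. □

For the minimax problem, use $\Phi(X)^2=\max_i w_i^TXw_i$ in (R), and apply the two lemmas with exponent $r=2+\ln n$. The largest distance then has $L_r$ norm at most $n^{1/r}\gamma_r\Phi(X)=O(\sqrt{\log n})\,\Phi(X)$.

Guruswami, Raghavendra, Saket and Wu [7] proved that, for fixed $2<p<\infty$ and $\epsilon>0$, it is NP-hard to approximate $h_p$ within $\gamma_p-\epsilon$. Lemma 2.2 transfers this bound to (F).

**Theorem 3.1.** Let $G=SO(d)$. For fixed rational $2<p<\infty$ and fixed $\epsilon>0$, problem (F) can be approximated within $\gamma_p+\epsilon$ in randomized polynomial time, and approximating it within $\gamma_p-\epsilon$ is NP-hard. For $p=\infty$, it can be approximated within $O(\sqrt{\log n})$ in randomized polynomial time. □

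## 4. Improved Algorithm with Reflections

Now let $G=O(d)$. No rounding of (R) alone can give the ratio $\kappa_p$. Indeed, for $d=1$ and the four pairs $(\pm1,\pm1)$, taking $A=0$ shows that $\mathrm{OPT}$ exceeds the value of (R) by a factor of at least $2^{1/2-1/p}$. We shall identify two kinds of matrices that can be rounded well, and then reach one of them by branching.

Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer. By the singular value decomposition, it suffices to round $A=\mathrm{diag}(\sigma_j)$ with $0\le\sigma_j\le1$. Call $\lambda_j=1-\sigma_j$ the *deficit* of coordinate $j$. We use two rules.

(a) If $A_1$ and $A_2$ have $c$-roundings, so does $A_1\oplus A_2$. This is the triangle inequality in $L_q$.

(b) Decreasing each deficit by at most $2\epsilon$ multiplies $N_A^2$ by at most $1+2\epsilon$. This follows from

$$N_A(u,v)^2=\sum_j\Big[\frac{1+\sigma_j}2(u_j-v_j)^2+\frac{1-\sigma_j}2(u_j+v_j)^2\Big]. \tag{1}$$

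**Lemma 4.1.** There is an integer $m=m(p,\epsilon)$ such that, for all $\sigma,\sigma'\in[0,1-\epsilon]$, both $\sigma'I_{2m}$ and $(\sigma)\oplus\sigma'I_{2m}$ have $(1+\epsilon)$-roundings.

Proof: Let $m$ be a power of 4, and let $H$ be the $m\times m$ tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$. It is symmetric and orthogonal, has entries $\pm m^{-1/2}$, and fixes $\mathbf 1$. Put

$$Q_0=\sigma'I+\sqrt{1-\sigma'^2}\begin{pmatrix}0&H\\-H&0\end{pmatrix},\qquad y=\mathbf 1/\sqrt{2m}\in\mathbb R^{2m}.$$

Then $Q_0$ is orthogonal, and the entries of $y$ and $Q_0^Ty$ are $O(m^{-1/2})$.

For $A=\sigma'I_{2m}$, take $Q=Q_0$. For $A=(\sigma)\oplus\sigma'I_{2m}$, take $Q=P(1\oplus Q_0)$, where $P$ is a rotation with cosine $\sigma$ in the plane of $e_0$ and $y$. In both cases every entry of $Q-A$ is $O(m^{-1/2})$.

Let $R=ZQZ$, with $Z$ a diagonal matrix of independent uniform signs $\omega_j$. Then $|Ru-v|^2=N_A(u,v)^2-2\Delta$, where

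$$\Delta=\sum_{j,k}(Q-A)_{jk}\,\omega_j\omega_kv_ju_k .$$

We have $\mathbb E\Delta^2=O(1/m)|u|^2|v|^2$ and $|\Delta|\le2|u||v|$. Hence $\|\Delta\|_q=o(1)|u||v|$ as $m\to\infty$. Since $N_A(u,v)^2\ge\epsilon(|u|^2+|v|^2)$, a large $m$ suffices. □

The next lemma rounds one large deficit with the help of many tiny ones. The tiny deficits supply the Gaussian coordinates in the definition of $\kappa_p$.

**Lemma 4.2.** There is $\delta=\delta(p,\epsilon)\in(0,\epsilon/4]$ with the following property. Let $\lambda\in\{\epsilon,2\epsilon,\dots,1\}$, and let $\lambda_1,\dots,\lambda_r\in[0,\delta]$ have sum $\lambda$. Then $A=\mathrm{diag}(1-\lambda,1-\lambda_1,\dots,1-\lambda_r)$ has a $(\kappa_p+2\epsilon)$-rounding.

Proof: Sample $Q\in O(1+k)$ from Lemma 2.4 with $\sigma=1-\lambda$. Only $1/\epsilon$ values of $\lambda$ occur, so $k$ and these distributions are constants of the algorithm.

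Independently, sample an $r\times k$ matrix $Y$ of independent centered Gaussians, with variance $\lambda_j/\lambda$ in row $j$. Then $\mathbb E\|Y^TY-I\|_F^2\le k(k+1)\delta/\epsilon$. Thus the event $\|Y^TY-I\|\le\delta^{1/4}$ has probability $1-o(1)$, where $o(1)$ refers to $\delta\to0$. On this event put

$$V=Y(Y^TY)^{-1/2},\qquad T=1\oplus V,\qquad R=I+T(Q-I)T^T .$$

Since $T^TT=I$, the matrix $R$ is orthogonal. Off the event put $R=I$.

Let $u=(a,u')$, $v=(b,v')$ and $N=N_A(u,v)$. Put $h=(u'+v')/2$, $w=u'-v'$ and $z^2=\sum_j\lambda_jh_j^2/\lambda$. By (1),

$$N^2\ge\nu_\sigma(a,b,z)^2+(1-\delta)|w|^2,\qquad z^2\le\frac{N^2}{2\epsilon},\qquad |w|^2\le|u-v|^2\le2N^2 .$$

In particular, the complement of the event contributes $o(1)N$ to $\|Ru-v\|_p$.

On the event, the part of $Ru-v$ orthogonal to the range of $T$ has length at most $|w|$. The part in that range has length $|Q(a,V^Tu')-(b,V^Tv')|$. For small $\delta$, each of $V^Tu'$ and $V^Tv'$ differs from $Y^Th$ by at most $\delta^{1/4}|Y^Th|+|Y^Tw|$. By Lemma 2.1, this bound has $L_p$ norm at most

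$$\gamma_p\sqrt k\,\big(\delta^{1/4}z+\sqrt{\delta/\epsilon}\,|w|\big)=o(1)N .$$

Finally, $Y^Th$ is distributed as $zg$. Lemma 2.4 and the triangle inequality in $L_q$ give

$$\|Ru-v\|_p\le\big((\kappa_p+\epsilon)^2\nu_\sigma^2+|w|^2\big)^{1/2}+o(1)N\le(\kappa_p+\epsilon+o(1))N .$$

The error terms are uniform in $r$, the $\lambda_j$, $u$ and $v$. □

Call a coordinate *large* if $\lambda_j\ge2\epsilon$, and *small* otherwise. For large $j$, put $\tilde\lambda_j=\epsilon(\lfloor\lambda_j/\epsilon\rfloor-1)$. Then $\tilde\lambda_j\ge\epsilon$ and $\lambda_j-2\epsilon<\tilde\lambda_j\le\lambda_j-\epsilon$.

Let $M=2m(2m+1)/\epsilon$. We say that $A$ is *rich* if it has at least $M$ large coordinates. We say that $A$ is *balanced* if

$$\rho(A):=\sum_{j\text{ small}}\min(\lambda_j,\delta)\ \ge\ \sum_{j\text{ large}}(\tilde\lambda_j+\delta).$$

**Lemma 4.3.** A rich or balanced matrix has a $(\kappa_p+2\epsilon)\sqrt{1+2\epsilon}$-rounding.

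Proof: Replace each large deficit by $\tilde\lambda_j$.

Suppose that $A$ is rich. Cut each of the at most $1/\epsilon$ classes of equal large deficits into blocks of size $2m$. Fewer than $2m/\epsilon$ large coordinates are left over, and there are at least $2m/\epsilon$ blocks. Attach each leftover coordinate to a different block, and use Lemma 4.1.

Suppose that $A$ is balanced. Cap the small deficits at $\delta$. For each large $j$, collect unused small coordinates until their deficits add up to at least $\tilde\lambda_j$. Each collection overshoots by less than $\delta$, so the supply suffices. Decrease its last deficit to make the sum exact, and use Lemma 4.2.

In both cases, set the remaining small deficits to zero and use the identity on those coordinates. Rules (a) and (b) finish the proof. □

We next show that any other matrix differs noticeably from an optimal $R$ in one of a bounded number of entries. Put $S=2M/\delta$ and $\eta=\epsilon\delta^2/(8S^2)$.

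**Lemma 4.4.** Let $A=\mathrm{diag}(\sigma_j)$ be neither rich nor balanced, and let $W=\{j:\lambda_j>\delta\}$. Then $\|A\|_F^2\ge d-2S$ and $|W|\le S/\delta$. Moreover, every $R\in O(d)$ with $\langle R-A,A\rangle\ge0$ satisfies $|R_{jk}-A_{jk}|>2\eta$ for some $j,k\in W$.

Proof: There is at least one large coordinate, there are fewer than $M$ of them, and $\rho(A)<M$. Hence $\sum_j\lambda_j\le M+(2\epsilon/\delta)M\le S$. This gives the first two claims.

Let $C$ and $C'$ be the principal blocks of $R$ on $W$ and on its complement, and let $A_W$ be the block of $A$ on $W$. If the last claim fails, then $\|C-A_W\|_*\le2\eta|W|^2\le\epsilon/4$.

In that case the coordinates in $W$ contribute at most $\epsilon/4$ to $\langle R-A,A\rangle$. Therefore $\sum_{j\notin W}\sigma_j(R_{jj}-\sigma_j)\ge-\epsilon/4$, and so

$$(1-\delta)\sum_{j\notin W}(1-R_{jj})\le\sum_{j\notin W}\sigma_j(1-R_{jj})\le\rho(A)+\epsilon/4. \tag{2}$$

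Let $B$ be the block of $R$ with rows in $W$ and columns outside $W$. Orthogonality gives $I-CC^T=BB^T$ and $I-C'^TC'=B^TB$. So $C$ and $C'$ have the same singular values other than 1, and

$$\sum_{j\notin W}(1-R_{jj})\ge d-|W|-\|C'\|_*=|W|-\|C\|_*\ge\sum_{j\in W}\lambda_j-\epsilon/4. \tag{3}$$

Combining (2) and (3),

$$\rho(A)\ge\sum_{j\text{ large}}(\lambda_j-\delta)-\epsilon/2\ge\sum_{j\text{ large}}(\tilde\lambda_j+\delta).$$

The last step uses $\lambda_j-\tilde\lambda_j-2\delta\ge\epsilon/2$ and the existence of a large coordinate. Thus $A$ is balanced, a contradiction. □

We can now describe the algorithm. Suppose that we know a number $\Lambda$ with $\mathrm{OPT}\le\Lambda\le(1+\epsilon)\mathrm{OPT}$. Start with the convex set $K$ of feasible solutions of (R) that have $\Phi(X)\le\Lambda$, and process it as follows.

1. If $K$ is empty, abandon this branch. Otherwise find $X\in K$ whose block $A$ has the least Frobenius norm.
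2. If $A$ is rich or balanced, produce a motion by Lemmas 4.3 and 3.1, and end this branch.
3. Otherwise, work in the singular bases of $A$. For every $j,k\in W$ and each sign, recursively process $\{X'\in K:\pm(A'_{jk}-A_{jk})\ge\eta\}$, where $A'$ is the block of $X'$.

By minimality, $\langle A'-A,A\rangle\ge0$ for all $X'\in K$. Hence

$$\|A'\|_F^2\ge\|A\|_F^2+\|A'-A\|_F^2 ,$$

and each recursive call raises $\|A\|_F^2$ by at least $\eta^2$. This quantity is at least $d-2S$ whenever we branch, and it never exceeds $d$. So the depth is at most $2S/\eta^2+1$. Each node has at most $2(S/\delta)^2$ children. The number of convex programs therefore depends only on $p$ and $\epsilon$.

The initial set contains the matrix of an optimal motion. By Lemma 4.4, whenever a set containing this matrix is split, some child still contains it. Thus some branch reaches step 2. That branch yields a motion of cost at most $(\kappa_p+O(\epsilon))\Lambda$ with probability at least $2/3$.

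It remains to find $\Lambda$. Let $\mathrm{OPT}_2$ be the optimum for $p=2$. If it is zero, we are done. Otherwise $n^{-1/2}\mathrm{OPT}_2\le\mathrm{OPT}\le\mathrm{OPT}_2$, so we try $O(\epsilon^{-1}\log n)$ values of $\Lambda$ and keep the best motion found.

**Theorem 4.1.** Let $G=O(d)$. For fixed rational $2<p<\infty$ and fixed $\epsilon>0$, problem (F) can be approximated within $\kappa_p+\epsilon$ in randomized polynomial time. □

## 5. Lower Bound with Reflections

In this section $G=O(d)$ and $3\le p<\infty$. We replace the Gaussian padding in the definition of $\kappa_p$ by a discrete padding that encodes an NP-hard problem. On no-instances, the new padding is essentially as costly as the Gaussian one. On yes-instances, a hidden direction attains the ideal cost.

We use the smooth label cover theorem of [7], which is also stated in [3]. For every $\zeta>0$ there is an integer $r$ such that, for every $\theta>0$, the following problem is NP-hard for suitable label sets $\Omega,\Omega'$ of constant size. The input is a regular graph with a map $\pi_{eU}:\Omega\to\Omega'$ for each edge $e$ and each endpoint $U$ of $e$. It has three properties.

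- Every fiber of every $\pi_{eU}$ has at most $r$ elements.
- For each $U$ and all $\ell\ne\ell'$, at most a fraction $\theta$ of the edges $e$ at $U$ have $\pi_{eU}(\ell)=\pi_{eU}(\ell')$.
- A set containing a constant fraction $\alpha$ of the vertices spans at least a fraction $\alpha^2/2$ of the edges.

A labeling satisfies an edge if the labels of its endpoints have the same image. One must decide whether some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$ of them.

The next lemma puts the decoding argument of [3,7] in the matrix form that we need.

**Lemma 5.1.** For every $\tau>0$, there is a set $\Omega$ of constant size for which the following problem is NP-hard. The input consists of vectors $w_{U\ell}\in\mathbb R^D$, where $U$ ranges over a finite set and $\ell\in\Omega$, such that $\mathbb E_U\sum_\ell w_{U\ell}w_{U\ell}^T=I$ for uniform $U$. One must distinguish two cases.

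*Yes:* For some unit vector $v$ and every $U$, the vector $(\langle v,w_{U\ell}\rangle)_{\ell\in\Omega}$ is a standard basis vector.

*No:* Every matrix $B$ with $D$ columns satisfies $\Pr_U[\max_\ell|Bw_{U\ell}|>8\tau\|B\|_F]\le2\tau$.

Proof: Take $\zeta=\tau^8/1024$. With the resulting $r$, put $L=32r^2/\tau^3$ and $\theta=\tau^2/(16L^2)$.

Consider the space of families $x=(x_U)$ with $x_U\in\mathbb R^\Omega$ such that, for each edge, the fiber sums at its two endpoints agree. Give it the norm $|x|^2=\mathbb E_U|x_U|^2$ and identify it with $\mathbb R^D$. Let $w_{U\ell}$ represent the functional $x\mapsto x_U(\ell)$. The required identity holds by the choice of norm, and a satisfying labeling gives the yes case. If $D=0$, the instance is therefore unsatisfiable and needs no reduction.

For a no-instance, we first show that every $x$ with $|x|\le1$ satisfies

$$\Pr_U[\max_\ell|x_U(\ell)|>\tau]\le\tau. \tag{4}$$

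Suppose not. Then at least a fraction $\tau/2$ of the vertices have both such a coordinate and $|x_U|^2\le2/\tau$. Give each of them two lists. The long list holds the labels with $|x_U(\ell)|\ge\tau/(4r)$, and has size at most $L$. The short list holds the labels with $|x_U(\ell)|\ge\tau/2$, and has size at most $8/\tau^3$.

At least a fraction $\tau^2/8-L^2\theta=\tau^2/16$ of the edges join two of these vertices and have both maps injective on the long lists. On such an edge, a coordinate of magnitude above $\tau$ at one endpoint gives a fiber sum of magnitude above $3\tau/4$. The matching fiber at the other endpoint must then contain a label of the short list. Random labels from the short lists satisfy an expected fraction of at least $(\tau^2/16)(\tau^3/8)^2=\zeta$ of the edges. This contradiction proves (4).

Now let $B\ne0$, and put $x=B^Tg/(4\|B\|_F)$ for a standard Gaussian vector $g$. Then $|x|\le1$ with probability at least $15/16$. If $|Bw_{U\ell}|>8\tau\|B\|_F$, then $|x_U(\ell)|>\tau$ with probability at least $0.6$. Both events hold together with probability at least $1/2$. Averaging (4) over $g$ gives the no case. □

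In the no case, the padding will be close to a mixture of Gaussians with different covariances. The next lemma shows that this variation cannot lower the cost.

**Lemma 5.2.** Let $p\ge3$, and let $g_\Sigma$ be a centered Gaussian vector with covariance $\Sigma$. For every vector $y$, the function $\Sigma\mapsto\mathbb E|y+g_\Sigma|^p$ is convex.

Proof: It suffices to treat $\phi(x)=(|x|^2+c^2)^q$ with $c>0$, and then let $c\to0$. By Gaussian integration by parts, the second derivative of $\mathbb E\phi(y+g_\Sigma)$ along a segment with direction $H$ is $\frac14\mathbb E(\Delta_H^2\phi)(y+g_\Sigma)$, where $\Delta_H=\sum_{j,k}H_{jk}\partial_j\partial_k$.

Regard $c$ as one more coordinate, on which $H$ vanishes. By homogeneity, it is enough to show that $\Delta_H^2|x|^{2q}\ge0$ at $|x|=1$. With $h=x^THx$, differentiation gives

$$\frac{\Delta_H^2|x|^{2q}}{4q(q-1)}=4(q-2)(q-3)h^2+4(q-2)\big(h\operatorname{tr}H+2|Hx|^2\big)+(\operatorname{tr}H)^2+2\operatorname{tr}(H^2).$$

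Write $|Hx|^2=h^2+s^2$. Since $H$ is symmetric, $\operatorname{tr}(H^2)\ge h^2+2s^2$. The right side is therefore at least

$$(\operatorname{tr}H+(p-4)h)^2+2(p-3)(h^2+2s^2)\ge0. \qquad\square$$

We now give the reduction. Fix a small $\epsilon>0$, and choose $\mu$ and $\sigma$ with

$$\mathrm{Gauss}(\mu)>(\kappa_p-\epsilon)^p\int\nu_\sigma^p\,d\mu. \tag{5}$$

For every $Q$, the function $f_Q^{1/p}$ is 1-Lipschitz in each of $a$ and $b$. It is nondecreasing in $z\ge0$, being the restriction of an even convex function. So (5) survives if we round $a$ and $b$ to a fine grid and round $z$ upward. We may thus assume that $\mu$ has finitely many atoms, with rational coordinates and masses and with $z>0$. We may also assume that $\sigma$ is rational and less than 1.

For each atom $(a,b,z)$, consider the equation

$$(1-\sigma)\,z\,(\xi^2-1)=\sqrt{1-\sigma^2}\,(a-b)\,\xi. \tag{6}$$

It has one positive and one negative root. Let $\xi$ be the random variable of mean zero supported on these two roots. Taking expectations in (6) gives $\mathbb E\xi^2=1$.

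Take an instance of Lemma 5.1, with $\tau$ to be chosen below. Sample an atom from $\mu$, a uniform $U$, and independent copies $\xi_\ell$ $(\ell\in\Omega)$ of the variable for that atom. Form the pair of points

$$(a,zu),\ (b,zu)\in\mathbb R^{1+D},\qquad u=\sum_\ell\xi_\ell w_{U\ell}.$$

There are polynomially many outcomes. For an outcome of probability $P$, scale its pair by $(P/2)^{1/p}$ and include it together with its negative. The resulting instance of (F) is symmetric, and

$$\mathrm{cost}(R)^p=\mathbb E\,|R(a,zu)-(b,zu)|^p .$$

**Lemma 5.3.** In the yes case, $\mathrm{OPT}^p\le\int\nu_\sigma^p\,d\mu$.

Proof: Let $R$ be the rotation in the plane of $e_0$ and $v$ with $Re_0=\sigma e_0+\sqrt{1-\sigma^2}\,v$. The number $\xi=\langle v,u\rangle$ is one of the $\xi_\ell$, so it satisfies (6). The squared distance is

$$a^2+b^2-2\sigma ab+2(1-\sigma)z^2\xi^2-2\sqrt{1-\sigma^2}\,(a-b)z\xi .$$

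By (6), this equals $\nu_\sigma(a,b,z)^2$ for every outcome. □

**Lemma 5.4.** For every $\epsilon'>0$, there is $\tau>0$ such that $\mathrm{OPT}^p\ge\mathrm{Gauss}(\mu)-\epsilon'$ in the no case.

Proof: Constants $C$ below depend only on $p$, $\mu$ and $\sigma$. Let $R$ be optimal. We may assume that $\mathrm{cost}(R)^p\le\mathrm{Gauss}(\mu)$.

Let $B$ be the restriction of $R-I$ to $\mathbb R^D$, and put $y=aRe_0-be_0$. The error vector is $y+zBu$. Define

$$\Psi(\Sigma)=\int\mathbb E|y+zg_\Sigma|^p\,d\mu,\qquad \Sigma_U=\sum_\ell(Bw_{U\ell})(Bw_{U\ell})^T,\qquad s_U^2=\operatorname{tr}\Sigma_U .$$

Then $\mathbb E_U\Sigma_U=BB^T$, and

$$\Psi(BB^T)=\int f_R\,d\mu\ge\mathrm{Gauss}(\mu). \tag{7}$$

Given $U$ and the atom, the mean squared error is $|y|^2+z^2s_U^2$. Since $z$ is bounded below, Jensen's inequality gives $\mathbb E_Us_U^p\le C$. In particular, $\|B\|_F\le C$.

Let $T\ge1$. Call $U$ *good* if $s_U\le T$ and $\max_\ell|Bw_{U\ell}|\le8\tau\|B\|_F$. The probability that $U$ is not good is at most $CT^{-p}+2\tau$.

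For good $U$, we use Lindeberg's method and replace the $\xi_\ell$ by standard Gaussians one at a time. The second-order Taylor expansion of $|x+h|^p$ at $x$ has remainder at most $C(|x|+|h|)^{p-3}|h|^3$, in every dimension. The terms of order at most two have equal expectations before and after a replacement. By symmetrization and Lemma 2.1, all intermediate sums have $L_p$ norm at most $CT$. Hence the total change is at most

$$CT^{p-3}\sum_\ell|Bw_{U\ell}|^3\le CT^{p-1}\tau .$$

So, given a good $U$, the $p$th moment of the error is at least $\Psi(\Sigma_U)-CT^{p-1}\tau$. Given any other $U$, it is at least $\Psi(0)$ by Jensen's inequality.

Put $\Sigma'=\mathbb E_U[\Sigma_U\mathbf 1_{U\text{ good}}]$. Lemma 5.2 now yields

$$\mathrm{cost}(R)^p\ge\Psi(\Sigma')-CT^{p-1}\tau. \tag{8}$$

The matrix $BB^T-\Sigma'$ is positive semidefinite. By Hölder's inequality, its trace is at most $C(T^{-p}+\tau)^{1-2/p}$. Write $g_{BB^T}$ as the sum of $g_{\Sigma'}$ and an independent Gaussian vector. Lemma 2.1 then gives

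$$\Psi(BB^T)^{1/p}\le\Psi(\Sigma')^{1/p}+C(T^{-p}+\tau)^{1/2-1/p}. \tag{9}$$

Choose $T$ large and then $\tau$ small. Inequalities (7), (8) and (9) prove the lemma. □

For small $\epsilon'$, inequality (5) and the last two lemmas give a gap larger than $\kappa_p-\epsilon$. Each distance is 1-Lipschitz in each of its two points, so rounding the coordinates to polynomially many bits preserves the gap.

**Theorem 5.1.** Let $G=O(d)$. For fixed rational $3\le p<\infty$ and fixed $\epsilon>0$, approximating (F) within $\kappa_p-\epsilon$ is NP-hard. □

## 6. Concluding Remarks

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of (F) is $\gamma_p$ for rotations when $2<p<\infty$, and $\kappa_p$ for all isometries when $3\le p<\infty$. The hardest instances for rotations are mirror images. With reflections allowed, they are one-dimensional instances padded with common coordinates.

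Two questions about $\kappa_p$ remain. We have not evaluated it beyond the bounds of Lemma 2.3. We also have not shown that Theorem 4.1 is optimal for $2<p<3$. Lemma 5.2 fails in that range, so the reduction would need to control the covariances $\Sigma_U$ in another way.

Our algorithms do not cover $p<2$, where (R) is no longer convex. This range includes the sum of distances used in [10]. For $p=1$ and $G=SO(d)$, Lemma 2.2 shows that (F) contains the problem of computing the $L_1\to L_2$ distortion of a subspace, whose inapproximability is studied in [2].
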